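# Two Sharp Laws for Energy-Guided Replay in Modern Hopfield Networks and Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hopfield energy of a training sample has been proposed as a criterion for replay in continual learning. We ask how rarely a sample may be replayed if its energy is all that is known about it. For $N$ memories, rescale the energy to a depth $a\in[0,1]$, so that isolated memories have depth $0$. We prove that in a modern Hopfield network the smallest safe retention probability is $N^{-(1-\sqrt{1-a})^2+o(1)}$. A diffusion model with exact score has the same energy but obeys a different law. Its retention probability is $N^{-o(1)}$ for $a\le 1/2$ and $N^{1/2-a+o(1)}$ for $1/2\le a\le 3/4$, and it follows the Hopfield law for $a\ge 3/4$. The guarantees protect every training sample, for arbitrary memories, dimension, temperature and subsequent task. Any polynomially smaller rate can cause forgetting. We also determine the minimax buffer size among schemes that see the whole list of energies.

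## 1 Introduction

Generative models are often trained on one task after another, and replaying old samples is a standard defense against forgetting. Takeda, Oizumi and Karakida [1] proposed to study this process through the energy of a modern Hopfield network (MHN). They defined intrinsic forgetting as a rise in energy. For one cluster and one outlier, they showed that the outlier gains more from being replayed. This led them to replay the $K$ samples of highest energy, a rule they transferred to diffusion models.

A ranking does not tell us how many samples can be dropped. We therefore ask two quantitative questions. *Given only its energy, how rarely may a sample be replayed?* And *is the answer the same for MHNs and diffusion models?*

A sample of depth $a$, defined in Eq. (2), has effectively $N^a$ neighbors. One might thus expect that keeping it with probability about $N^{-a}$ suffices. This guess is wrong. A small group of samples can owe its low energy to a large cluster on one side, while being the main support of an outlier on the other side. We call such a group a *bridge*. Diffusion noise makes matters worse, because it can single out one of many small bridges. We show that these two effects determine the optimal exponents, which are as follows.

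| Depth | MHN: $f_{\rm H}(a)$ | Diffusion: $f_{\rm D}(a)$ |
|---|---|---|
| $0\le a\le 1/2$ | $(1-\sqrt{1-a})^2$ | $0$ |
| $1/2\le a\le 3/4$ | $(1-\sqrt{1-a})^2$ | $a-1/2$ |
| $3/4\le a\le 1$ | $(1-\sqrt{1-a})^2$ | $(1-\sqrt{1-a})^2$ |

Our contributions are the following.

- **Energy certifies a replay rate (Theorems 4.1 and 4.2).** Retention with probability $N^{-f(a)+o(1)}$ matches joint training. For MHNs this holds on a whole sublevel set of the energy. For diffusion models it holds at the noisy versions of every sample, and it covers the reconstruction error.
- **Both laws are optimal at every depth (Theorem 5.1).** A polynomially smaller rate can raise the energy by a constant fraction of the whole range of sample energies.
- **The minimax buffer size (Theorem 5.2).** Suppose the data contain effectively $S$ distinct samples. The best energy-based scheme for diffusion models then needs $N^{o(1)}\min\{N,S\sqrt N\}$ samples. We also find the exponent for MHNs.

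## 2 Related Work

**Hopfield energy and replay.** We use the energy of Ramsauer et al. [2] and its identification with the implicit energy of a diffusion model [3]. The closest work is [1], from which we take intrinsic forgetting, the reconstruction metric and the idea of selecting by energy. Its replay theorem concerns one replayed sample, one memory configuration and a small rotation. We treat whole buffers and arbitrary tasks.

**Coresets.** Sampling a point according to its largest possible contribution is the sensitivity method [4], and our guarantees follow this pattern. The kernel density coresets of [5] control additive error, which is too coarse at outliers. Recent bounds for softmax attention [6, 7] scale as $e^{(1+o(1))\beta}$ in our notation, so they give no compression when $\beta\gg\log N$. The improvement in [8] requires queries that do not align with any memory. Our bounds depend on the observed energies and have no other dependence on $\beta$ or the dimension. Sampling inversely to density is an established heuristic [9]. We determine how it must be corrected to protect every sample.

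**Tools.** The gradient bound in Lemma A.1 is a known property of Gaussian mixtures [10], and the covering argument that follows it is Zhang's [11]. Lemma B.2 uses the Brascamp–Lieb inequality [12] and bounds a shift in mean by mutual information, as in [13]. The diffusion lower bound uses condensation in the random energy model [14], whose relevance to diffusion models is known [15]. To our knowledge, the two laws and the posterior inequality of Proposition B.3 are new.

## 3 Preliminaries

### 3.1 Modern Hopfield Energy

Task 1 is a list $X=(x_1,\dots,x_N)$ of unit vectors in $\mathbb R^d$, with repetitions allowed. We assume $N\ge3$ and write $L=\log N$. Set

$$k_j(\xi)=e^{-\beta\|\xi-x_j\|^2/2},\qquad q(\xi)=\sum_jk_j(\xi),\qquad p_j(\xi)=\frac{k_j(\xi)}{q(\xi)}.$$

The energy is

$$E(\xi\mid X)=-\frac1\beta\log\sum_je^{\beta x_j^\top\xi}+\frac12\|\xi\|^2=-\frac12-\frac1\beta\log q(\xi).\tag{1}$$

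The retrieval update $T(\xi)=\sum_jp_j(\xi)x_j$ does not increase it [2]. Since $1\le q(x_j)\le N$, we can define the *depth* $a_j\in[0,1]$ by

$$E(x_j\mid X)=-\frac12-\frac{a_jL}{\beta},\qquad\text{equivalently}\qquad q(x_j)=N^{a_j}.\tag{2}$$

Small depth means high energy. The sum $S(X)=\sum_jN^{-a_j}$ is an effective number of distinct samples. It is the Gaussian version of Willerton's spread [16], and it never exceeds the actual number of distinct samples.

### 3.2 Replay and Intrinsic Forgetting

A *buffer* is a random vector of weights $w_j\ge0$ with $\mathbb Ew_j\le1$. Its size is the number of nonzero weights. Some normalization is needed, since scaling up all weights lowers the energy everywhere. Ours includes importance sampling and the unit-weight buffers of [1].

Task 2 is any finite list $Y$ of unit vectors. We write $Y\cup wX$ for the memory set in which the term of $x_j$ in Eq. (1) is multiplied by $w_j$. The intrinsic forgetting and the gap to joint training are

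$$\Delta E(\xi)=E(\xi\mid Y\cup wX)-E(\xi\mid X),\qquad \Gamma(\xi)=E(\xi\mid Y\cup wX)-E(\xi\mid Y\cup X).$$

Adding memories lowers the energy, so $\Delta E\le\Gamma$.

*Sampling at rates $\pi_j$* means taking, independently for each $j$, $w_j=1/\pi_j$ with probability $\pi_j$ and $w_j=0$ otherwise.

### 3.3 Diffusion Models and Reconstruction

As in the theory of [1], the model is assumed to fit its training distribution exactly. At noise variance $1/\beta$, its implicit energy is Eq. (1), up to scaling and an additive constant.

A *noisy version* of $x_i$ is $\xi=x_i+\beta^{-1/2}Z$, where $Z\sim\mathcal N(0,I)$ is independent of the buffer. The exact reverse process from $\xi$ returns a posterior sample $\hat x$. That is, it returns a stored memory with probability proportional to that memory's term in Eq. (1). The *reconstruction error* is $\|x_i-\hat x\|^2$.

## 4 Energy as a Certificate for Replay

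Below, $C$ is a sufficiently large absolute constant, $0<\varepsilon\le1/2$, and $X$, $d$ and $\beta$ are arbitrary.

### 4.1 Theoretical analysis: arbitrary memories in an MHN

**Theorem 4.1 (Hopfield law).** *Sample at rates*

$$\pi_j\ge\min\{1,\;C\varepsilon^{-4}L^3\,N^{-f_{\rm H}(a_j)}\}.$$

*With probability at least $1-1/N$, we have $|\Gamma(\xi)|\le\varepsilon/\beta$ simultaneously for all $Y$ and all $\xi$ with $E(\xi\mid Y\cup X)\le-1/2$.*

These states include all samples of both tasks. They also include every Task-1 retrieval trajectory started at a Task-1 sample, together with its limit.

*Proof sketch.* Put $u=\sqrt{1-a_j}$. A deep sample lies near the lowest possible energy, so the slope of the landscape there is at most proportional to $u$. Its softmax weight therefore grows slowly as the state moves away, while its kernel value decays. The two bounds meet at $N^{-(1-u)^2}$. A covering argument makes the estimate uniform in the state. The full proof is in Appendix A. $\square$

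### 4.2 Application to Diffusion models

When $d\gg L$, a noisy version of a sample typically lies far outside the sublevel set of Theorem 4.1. A separate argument is needed.

**Theorem 4.2 (Diffusion law).** *Let $\lambda=\exp\big(C\sqrt{L\log(L/\varepsilon)}\big)$ and sample at rates*

$$\pi_j\ge\min\{1,\;\lambda N^{-f_{\rm D}(a_j)}\}.$$

*With probability at least $1-1/N$, the buffer has the following property for every $i$. With probability at least $1-\varepsilon$ over the noisy version $\xi$ of $x_i$, simultaneously for all $Y$:*

1. *$|\Gamma(\xi)|\le\varepsilon/\beta$;*
2. *given $\xi$, the distribution functions of the reconstruction error under $Y\cup wX$ and under $Y\cup X$ differ everywhere by at most $\varepsilon$.*

*Proof sketch.* Let $J$ be the index returned by the Task-1 reverse process. We must show that $p_J(\xi)\le N^{-f_{\rm D}(a_J)+o(1)}$ with high probability. Conditioning on $J$ shifts the mean of the noise, and this shift is a 1-Lipschitz function of $x_J$. Reflecting the shifted mean through $x_J$ therefore gives a map that does not decrease distances. An entropy inequality turns this into the required bound. The full proof is in Appendix B. $\square$

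Depths do not decrease when $\beta$ decreases, and $f_{\rm D}$ is nondecreasing. The same rates are therefore valid at each higher noise level. Also, $f_{\rm H}(a)\ge f_{\rm D}(a)\ge a-1/2$. Hence the single rule

$$\pi_j=\min\Big\{1,\;\lambda\sqrt N\,e^{\beta(E(x_j\mid X)+1/2)}\Big\}\tag{3}$$

serves both models, with expected size at most $\lambda\sqrt N\,S(X)$. It keeps all samples above an energy threshold, as the rule of [1] does, and adds a weighted sample of the rest.

## 5 Optimality of energy-guided replay

In this section $N\to\infty$ and $\beta/\log N\to\infty$, which is the temperature regime of [1].

### 5.1 Theoretical analysis: an outlier supported by bridges

**Theorem 5.1 (Neither exponent can be improved).** *Fix $f\in\{f_{\rm H},f_{\rm D}\}$, $a\in(0,1)$ and $\delta>0$. There is $\eta>0$ such that, for all large $N$, there exist tasks $X,Y$ with $|Y|\le|X|=N$, a sample $x_o\in X$, and a set $B$ of samples of depth $a+o(1)$ with the following property. Every buffer with*

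$$\frac1{|B|}\sum_{j\in B}\mathbb P(w_j>0)\le N^{-f(a)-\delta}\tag{4}$$

*satisfies, with probability $1-o(1)$:*

1. *If $f=f_{\rm H}$, then $\Delta E\ge\eta L/\beta$ both at $x_o$ and at the stable Task-1 fixed point retrieved from $x_o$.*
2. *If $f=f_{\rm D}$, then $\Delta E\ge\eta L/\beta$ at the noisy version of $x_o$. Moreover, the reconstruction error of $x_o$ is at least $1+\eta$ times that under joint training.*

The weights may be dependent and may be chosen with full knowledge of both tasks. In particular, the factor $\sqrt N$ in Eq. (3) cannot be replaced by a smaller power of $N$.

*Intuition.* Orthogonal arms leave $x_o$. Each carries a bridge and, farther out, a large cluster that sets the depth of the bridge. Without noise, the arms share the support of $x_o$ equally. With noise, the most favored of polynomially many arms carry almost all of it, so each bridge must be represented separately. The full proof is in Appendix C.

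### 5.2 Minimax buffer size

Call a scheme *energy-based* if the law of its buffer depends only on $N$, $\beta$ and the vector $(E(x_j\mid X))_{j\le N}$. Call it *Hopfield-safe* if, for every $\varepsilon>0$,

$$\sup_{d,X,Y,i}\mathbb P\big(\Delta E(x_i)>\varepsilon/\beta\big)\to0.$$

Call it *diffusion-safe* if this holds with $x_i$ replaced by its noisy version.

**Theorem 5.2 (Buffer size).** *Fix $\sigma\in(0,1)$. Among safe energy-based schemes, the optimal worst-case expected size over data with $S(X)\le N^\sigma$ is $N^{\psi(\sigma)+o(1)}$. For the two notions of safety,*

$$\psi_{\rm H}(\sigma)=\begin{cases}\sigma+1/2,&\sigma\le1/4,\\ 2\sqrt\sigma-\sigma,&\sigma\ge1/4,\end{cases}\qquad\qquad \psi_{\rm D}(\sigma)=\min\{1,\sigma+1/2\}.$$

*Proof sketch.* Summing the rates of Section 4 gives the upper bounds. For the lower bounds, we hide the bridges among ordinary clusters of exactly the same energy. The full proof is in Appendix D. $\square$

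For $1/2\le\sigma<1$, the energies thus allow a polynomial saving in an MHN but, in the worst case, none in a diffusion model.

By comparison, both top-$K$ and uniform replay need $K=\Omega(N)$ already when $S\le2$. If $X$ consists of two orthogonal vectors with multiplicities $N/3$ and $2N/3$, top-$K$ with $K\le N/3$ discards the second entirely. If the multiplicities are $1$ and $N-1$, uniform replay discards the first with probability $1-K/N$.

## 6 Conclusion and Limitations

The energy of a sample certifies how rarely it may be replayed, and we have found the optimal exponent for both MHNs and diffusion models. The two exponents differ for $0<a<3/4$, although the models share an energy function. For diffusion models, the result supports retaining the high-energy samples, as proposed in [1]. It also locates the threshold and specifies what must be kept below it.

**Limitations.** (i) We assume exact scores and do not model the training of a score network. (ii) The laws are sharp only up to $N^{o(1)}$ factors, which may be large at practical sample sizes. We report no experiments. (iii) The lower bounds are worst-case and assume $\mathbb Ew_j\le1$. They do not cover synthetic replay samples, and particular datasets may admit much smaller buffers.

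# Appendices

Throughout the appendices, all vectors are multiplied by $\sqrt{\beta/2}$. Then $k_j(\xi)=e^{-\|\xi-x_j\|^2}$, the noise has law $\mathcal N_0=\mathcal N(0,I/2)$, and the memories have norm $R=\sqrt{\beta/2}$. Let $\hat q=\sum_jw_jk_j$, and let $q_Y$ be the kernel sum of $Y$. Then

$$\beta\Gamma=\log\frac{q+q_Y}{\hat q+q_Y},\qquad \beta\Delta E=\log\frac{q}{\hat q+q_Y}.\tag{5}$$

## A Full derivation of Theorem 4.1

### A.1 Depth bounds influence

Let $H_j\le L$ be the entropy of the distribution $(p_l(x_j))_l$, and let $b_j=\sum_lp_l(x_j)(x_j-x_l)$.

**Lemma A.1.** *For all $j$ and $\xi$,*

$$a_jL=H_j-\sum_lp_l(x_j)\|x_j-x_l\|^2,\qquad \|b_j\|^2\le(1-a_j)L,\tag{6}$$

$$\log p_j(\xi)\le-a_jL+2b_j^\top(\xi-x_j),\tag{7}$$

$$k_j(\xi)\le N^{-f_{\rm H}(a_j)}\,\bar q(\xi),\qquad\text{where }\bar q=\max\{1,q\}.\tag{8}$$

*Proof.* Average $-\log p_l(x_j)=\|x_j-x_l\|^2+a_jL$ with weights $p_l(x_j)$. This gives the identity in (6), and Jensen's inequality gives the bound on $b_j$. By Jensen's inequality again,

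$$\frac1{p_j(\xi)}=N^{a_j}\sum_lp_l(x_j)\,e^{-2(x_j-x_l)^\top(\xi-x_j)}\ge N^{a_j}e^{-2b_j^\top(\xi-x_j)},$$

which is (7).

Let $u=\sqrt{1-a_j}$. If $\|\xi-x_j\|\ge(1-u)\sqrt L$, then $k_j(\xi)\le N^{-(1-u)^2}$. Otherwise (6) and (7) give

$$\log p_j(\xi)\le[-(1-u^2)+2u(1-u)]L=-(1-u)^2L.$$

Either case implies (8). $\square$

We use Bernstein's inequality in the following form. Suppose that $c_j\ge0$, $\sum_jc_j\le1$, and $c_j\le\pi_j/\Lambda$ whenever $\pi_j<1$. The variables $(w_j-1)c_j$ are then bounded by $1/\Lambda$ and have total variance at most $1/\Lambda$. Hence, for $0<\eta\le1$,

$$\mathbb P\Big(\Big|\sum_j(w_j-1)c_j\Big|>\eta\Big)\le2e^{-\Lambda\eta^2/3}.\tag{9}$$

### A.2 Uniformity over states

Put $\eta=\varepsilon/50$, $\Lambda=C\varepsilon^{-4}L^3$ and $r=2\sqrt L$. If $\Lambda\ge N$, all rates equal one and there is nothing to prove. We may thus assume $N^{-2}\le\eta$.

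Since $w_j\le N$, memories farther than $r$ from a state contribute at most $N^{-2}$ to each of $q$ and $\hat q$. A state with no memory within distance $r$ therefore has $|\hat q-q|\le\eta$.

For any other state $\xi$, choose $i$ such that $v=\xi-x_i$ has norm at most $r$. Set $y_j=x_j-x_i$ and $I_i=\{j:\|y_j\|\le2r\}$. Start from $v'=0$. As long as some $j\in I_i$ has $|(v-v')^\top y_j|>\eta$, add $\pm\eta y_j/(4r^2)$ to $v'$, with the sign of that inner product. Each step decreases $\|v-v'\|^2$ by at least $\eta^2/(4r^2)$, so there are at most $4r^4/\eta^2$ steps.

Classify states by the triple $(i,v',\lfloor\|v\|^2/\eta\rfloor)$. There are $\exp(O(L^3/\eta^2))$ classes, and they do not depend on $w$. Fix a representative $\xi'$ of each class. By (8), (9) and a union bound, with probability at least $1-1/N$ all representatives satisfy

$$|\hat q(\xi')-q(\xi')|\le\eta\,\bar q(\xi').$$

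Now let $\xi$ lie in the class of $\xi'$. Since $\log k_j(\xi)=-\|v\|^2+2v^\top y_j-\|y_j\|^2$, we have $|\log k_j(\xi)-\log k_j(\xi')|\le5\eta$ for $j\in I_i$. The other memories are farther than $r$ from both states. Hence

$$|F(\xi)-F(\xi')|\le6\eta F(\xi')+\eta\qquad\text{for }F\in\{q,\hat q\}.$$

It follows that $|\hat q(\xi)-q(\xi)|\le21\eta\,\bar q(\xi')$ and $\bar q(\xi)\ge(1-7\eta)\bar q(\xi')$. Thus $|\hat q-q|\le(\varepsilon/2)\bar q$ everywhere.

Finally, $E(\xi\mid Y\cup X)\le-1/2$ means $q+q_Y\ge1$, so $\bar q\le q+q_Y$. Eq. (5) gives $|\beta\Gamma|\le\varepsilon$. $\square$

## B Full derivation of Theorem 4.2

Fix $i$ and translate so that $x_i=0$. Draw $\xi\sim\mathcal N_0$, and then draw $J$ with $\mathbb P(J=j\mid\xi)=p_j(\xi)$. Let $\mu_j=\mathbb E[\xi\mid J=j]$.

### B.1 The noise conditioned on the reconstruction

The Brascamp–Lieb inequality [12] implies that a density proportional to $e^{-V}$, with $V$ smooth and $\nabla^2V\succeq2I$, has covariance at most $I/2$.

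**Lemma B.1.** *For all $j,l$, we have $\|\mu_j-\mu_l\|\le\|x_j-x_l\|$. For every vector $g$ and every $t>0$,*

$$\mathbb P\big(g^\top(\xi-\mu_j)>\|g\|\sqrt t\;\big|\;J=j\big)\le e^{-t}.$$

*Proof.* For $y\in\mathbb R^d$, let $Q_y$ have density proportional to $e^{-\|\xi\|^2+2y^\top\xi}p_i(\xi)$. Since $p_j=p_i\,e^{2x_j^\top\xi-\|x_j\|^2}$, the law of $\xi$ given $J=j$ is $Q_{x_j}$. The function $-\log p_i$ is a log-sum-exp of affine functions, hence convex. So $\mathrm{Cov}(Q_y)\preceq I/2$ for every $y$.

The Jacobian of the mean of $Q_y$ with respect to $y$ is $2\,\mathrm{Cov}(Q_y)$, which proves the first claim. The family $(Q_y)$ is closed under exponential tilting. The log moment generating function of $g^\top(\xi-\mu_j)$ therefore has second derivative at most $\|g\|^2/2$. Chernoff's bound proves the second claim. $\square$

### B.2 An entropy inequality

For $\gamma\ge1$, define

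$$D_j^\gamma(\xi)=\gamma^2(H_j-L)+\|\xi\|^2-\sum_lp_l(x_j)\,\|(1+\gamma)x_j-\xi-\gamma x_l\|^2.$$

**Lemma B.2.** *For every $\gamma\ge1$ and $t>0$, we have $\mathbb P(D_J^\gamma(\mu_J)>t)\le e^{-t}$.*

*Proof.* Suppose the event has probability $\alpha>0$, and condition on it for the rest of the proof. It depends only on $J$, so the law of $\xi$ given $J$ is unchanged. The marginal law of $\xi$ now has density at most $1/\alpha$ with respect to $\mathcal N_0$.

Given $J$, draw an index $K$ with probabilities $p_l(x_J)$, independently of $\xi$. Let $\mathcal I$ be the mutual information of $J$ and $K$. Then

$$\mathbb EH_J=H(K\mid J)\le L-\mathcal I.\tag{10}$$

A law $Q$ with mean $m$ satisfies $\mathrm{KL}(Q\|\mathcal N_0)\ge\|m\|^2$. This is the variational formula for relative entropy with test function $2m^\top\xi$. Apply it to the law of $\xi$ given $K$, whose mean is $m_K=\mathbb E[\mu_J\mid K]$. By data processing,

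$$\mathbb E\|m_K\|^2\le I(\xi;K)+\mathrm{KL}(\mathrm{law}(\xi)\|\mathcal N_0)\le\mathcal I+\log(1/\alpha).\tag{11}$$

Put $\phi_j=(1+\gamma)x_j-\mu_j$. By Lemma B.1,

$$\|\phi_j-\phi_l\|\ge\gamma\|x_j-x_l\|\ge\|\mu_j-\mu_l\|.$$

Let $J'$ be a conditionally independent copy of $J$ given $K$. Then

$$\mathbb E\|\mu_J-m_K\|^2=\tfrac12\mathbb E\|\mu_J-\mu_{J'}\|^2\le\tfrac12\mathbb E\|\phi_J-\phi_{J'}\|^2\le\mathbb E\|\phi_J-\gamma x_K\|^2.\tag{12}$$

The last step holds because the conditional mean of $\phi_J$ minimizes squared error among functions of $K$.

Since $\mathbb E\|\mu_J\|^2=\mathbb E\|m_K\|^2+\mathbb E\|\mu_J-m_K\|^2$, Eqs. (10)–(12) give

$$t<\mathbb ED_J^\gamma(\mu_J)\le(1-\gamma^2)\mathcal I+\log(1/\alpha)\le\log(1/\alpha).\qquad\square$$

### B.3 Depth bounds the posterior weight

**Proposition B.3.** *Let $1\le t\le L$ and $A_j=\{\xi:p_j(\xi)>e^{7\sqrt{tL}}N^{-f_{\rm D}(a_j)}\}$. Then*

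$$\mathbb P(\xi\in A_J)\le(L+3)e^{-t},\qquad \mathbb P(\xi\in A_j)\le e^{-t}\quad\text{for every }j.$$

*Proof.* If $a_j\le1/2$, then $A_j$ is empty. Call $j$ *far* if $\|x_j\|^2>8L$. Since $p_j\le\min\{1,k_j/k_i\}\le\sqrt{k_j/k_i}$, a far index has

$$\mathbb Ep_j(\xi)\le e^{-\|x_j\|^2/4}\le N^{-2}.$$

So $J$ is far with probability at most $1/N\le e^{-t}$. Because $p_j>1/N$ on $A_j$, Markov's inequality also gives the second claim for far $j$.

Now suppose that $a_j>1/2$ and $j$ is not far. Besides (7), we have the bound $\log p_j\le\log(k_j/k_i)=\|\xi\|^2-\|\xi-x_j\|^2$. Combine the two bounds with weights $1-\theta$ and $\theta=1/(1+\gamma)$:

$$\log p_j(\xi)\le\ell_j(\xi):=(1-\theta)\big[-a_jL+2b_j^\top(\xi-x_j)\big]+\theta\big[\|\xi\|^2-\|\xi-x_j\|^2\big].$$

The function $\ell_j$ is affine, and $\|\nabla\ell_j\|\le2\max\{\|b_j\|,\|x_j\|\}\le6\sqrt L$.

Expanding the square in $D_j^\gamma$ and using (6) gives

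$$D_j^\gamma(\xi)=\gamma^2(a_j-1)L+2\gamma b_j^\top(\xi-x_j)+\|\xi\|^2-\|\xi-x_j\|^2.$$

With $u=\sqrt{1-a_j}$, it follows that

$$\ell_j(\xi)=-\Big(\gamma a_j-\frac{\gamma^2}{1+\gamma}\Big)L+\theta D_j^\gamma(\xi),\qquad \gamma a_j-\frac{\gamma^2}{1+\gamma}=(1-u)^2-\frac{(\theta-u)^2}{\theta}.$$

Let $n=\lceil L\rceil$. We choose $\theta=\theta_j$ from the grid $\{1/(2n),\dots,n/(2n)\}$, so the corresponding $\gamma_j$ is at least $1$.

- If $u\ge1/2$, take $\theta_j=1/2$. The last expression then equals $a_j-1/2=f_{\rm D}(a_j)$.
- If $u<1/2$, take the smallest grid point that is at least $u$. Then $(\theta_j-u)^2/\theta_j\le1/(2L)$.

In both cases,

$$\ell_j(\xi)\le-f_{\rm D}(a_j)L+\tfrac12+\theta_jD_j^{\gamma_j}(\xi).\tag{13}$$

Apply Lemma B.2 at all $n$ grid values, and Lemma B.1 with $g=\nabla\ell_j$. Outside an event of probability $(n+2)e^{-t}$, either $a_J\le1/2$ or

$$\log p_J(\xi)\le\ell_J(\mu_J)+6\sqrt{tL}\le-f_{\rm D}(a_J)L+\tfrac12+\tfrac t2+6\sqrt{tL}.$$

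As $(1+t)/2\le\sqrt{tL}$, this proves the first claim. For the second, use (13) at $\xi=0$, where $D_j^{\gamma_j}(0)\le0$, together with the Gaussian tail bound for $\nabla\ell_j^\top\xi$. $\square$

### B.4 One buffer for all samples

Put $\eta=\varepsilon/4$, $\Lambda=30L/\eta^2$ and $t=C_1\log(L/\varepsilon)$. Choose the absolute constant $C_1$ so that $t\ge1$ and

$$(L+3)e^{-t}\le\eta^2,\qquad \eta e^t\ge2\Lambda(L+3)+3L.\tag{14}$$

We may assume $\lambda<N$, since otherwise all rates equal one. For $C$ large, this implies $t\le L$, $\varepsilon\ge1/N$ and $\lambda\ge\Lambda e^{7\sqrt{tL}}$.

Let $A_j'=\{\xi:p_j(\xi)>\pi_j/\Lambda\}$ if $\pi_j<1$, and $A_j'=\emptyset$ otherwise. Then $A_j'\subseteq A_j$. For $s\ge0$, let $I_s=\{j:\|x_j-x_i\|^2\le s\}$. There are at most $N$ distinct sets $I_s$, and one of them contains all indices. We bound the probability over the noise of three events.

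**(a) $\sum_jp_j(\xi)\mathbf 1_{A_j'}(\xi)>\eta$.** By Proposition B.3, (14) and Markov's inequality, this event has probability at most $\eta$.

**(b) $\xi\in A_j'$ for some retained $j$.** Its probability is at most $U=\sum_j\mathbf 1_{\{w_j>0\}}\,\mathcal N_0(A_j')$. By Proposition B.3, $e^tU$ is a sum of independent variables in $[0,1]$. Its mean is at most $\Lambda(L+3)$, because $\pi_j\le\Lambda p_j$ on $A_j'$. Using $e^x\le1+2x$ on $[0,1]$, we obtain

$$\mathbb P(U>\eta)\le\exp\big(2\Lambda(L+3)-\eta e^t\big)\le N^{-3}.$$

**(c) $\big|\sum_{j\in I_s,\;\xi\notin A_j'}(w_j-1)p_j(\xi)\big|>\eta$ for some $s$.** For fixed $\xi$, Eq. (9) bounds its probability over the buffer by $2N^{-9}$. By Fubini's theorem and Markov's inequality, its probability over the noise exceeds $\eta$ only for a set of buffers of probability at most $2N^{-9}/\eta\le N^{-3}$.

Take a union bound over $i$. With probability at least $1-1/N$ over the buffer, for every $i$ the three events have total probability at most $3\eta<\varepsilon$. Outside them,

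$$\Big|\sum_{j\in I_s}(w_j-1)k_j(\xi)\Big|\le2\eta\,q(\xi)\qquad\text{for all }s.$$

Taking all indices and using (5) gives part 1.

For part 2, write the two distribution functions at $s$ as $F=W/(q+q_Y)$ and $\hat F=\hat W/(\hat q+q_Y)$. The contributions of $Y$ to $W$ and $\hat W$ agree, so $|\hat W-W|\le2\eta q$. Therefore

$$|\hat F-F|\le\frac{|\hat W-W|+\hat F\,|\hat q-q|}{q+q_Y}\le4\eta=\varepsilon.\qquad\square$$

## C Full derivation of Theorem 5.1

Here "with high probability" means with probability $1-o(1)$, uniformly over the buffers considered.

### C.1 Construction

Choose $u\in(0,1)$ and $z\in[0,1/2]$ as follows.

- If $f=f_{\rm H}$ or $a\ge3/4$, take $z=0$ and $u=\sqrt{1-a}$.
- If $f=f_{\rm D}$ and $1/2\le a<3/4$, take $z=\sqrt{3/4-a}$ and $u=1/2$.
- If $f=f_{\rm D}$ and $a<1/2$, take $z$ with $2z(1-z)=a$, and $u=1-z$.

In every case,

$$1-z^2-u^2=a,\qquad (1-u)^2-z^2=f(a)<a.\tag{15}$$

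Let $\kappa=f(a)+5\eta$, with $\eta>0$ so small that

$$2\eta<\min\{u,1-u\},\quad \kappa<a,\quad \kappa+z^2<1,\quad 10\eta<\delta,\quad 28\eta z<\delta(1-u).$$

Set $G=\lceil L^2N^{z^2}\rceil$, $m=\lceil N^\kappa\rceil$ and $M=\lfloor N/(4G)\rfloor$. For orthonormal vectors $e_0,\dots,e_G$, define

$$x_o=Re_0,\qquad x(\rho,g)=\sqrt{R^2-\rho^2L}\;e_0+\rho\sqrt L\,e_g\quad(1\le g\le G).$$

Since $R^2/L\to\infty$, the $e_0$-coordinate of $x(\rho,g)$ is $R-o(\sqrt L)$ for fixed $\rho$. On each arm $g$, place copies of $x(\rho,g)$ at three values of $\rho$.

| Group | Task | $\rho$ | Copies |
|---|---|---|---|
| bridge | 1 | $\rho_b=z+1-u-\eta$ | $m$ |
| cluster | 1 | $\rho_c=z+1-\eta$ | $M$ |
| shifted cluster | 2 | $\rho_Y=z+1-2\eta$ | $M$ |

Task 1 also contains $x_o$. Its remaining samples, at least $N/2$ in number, are *fillers*. They are arbitrary vectors of norm $R$ orthogonal to $e_0,\dots,e_G$. Let $B$ be the set of all bridge samples.

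All bridge samples have the same value $q_b$ of $q$, and it does not depend on the arrangement of the fillers. The cluster on the same arm contributes $N^{1-z^2-u^2+o(1)}=N^{a+o(1)}$. The bridge itself, the other bridges and the other clusters contribute with exponents

$$\kappa,\qquad z^2+\kappa-2\rho_b^2,\qquad 1-\rho_b^2-\rho_c^2.$$

These are all below $a$, because $\rho_b>z$ and $\rho_c>u$. The remaining samples contribute at most $1+Ne^{-\beta}$. So the bridges have depth $a+o(1)$.

Write $\xi=x_o+\zeta$ and $\zeta_g=e_g^\top\zeta$. We measure kernel terms relative to the unweighted term of $x_o$. If $|\zeta_0|\le\sqrt L$, the relative term of $x(\rho,g)$ is

$$\exp\big(-\rho^2L+2\rho\sqrt L\,\zeta_g+o(L)\big),\tag{16}$$

uniformly in $g$. We will show that the unweighted relative masses of the three groups are $N^{\chi+o(1)}$, with exponents

$$\chi_b=\kappa+z^2-(1-u-\eta)^2,\qquad \chi_c=1-(1-\eta)^2,\qquad \chi_Y=1-(1-2\eta)^2.$$

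By (15),

$$0<\chi_c<\chi_Y<4\eta<5\eta\le\chi_b\le7\eta.\tag{17}$$

Finally, (4) and a union bound within each bridge give

$$\frac1G\sum_g\mathbb P(\text{bridge }g\text{ has a retained sample})\le mN^{-f(a)-\delta}\le N^{-\delta/2}.\tag{18}$$

### C.2 The Hopfield case

Here $z=0$ and $G=\lceil L^2\rceil$. Let $\bar x$ be the centroid of the bridges, so that $\|\bar x-x_o\|=o(\sqrt L)$. Let $\mathcal C$ be the set of states that are invariant under permutations of $e_1,\dots,e_G$ and satisfy $\|\xi-x_o\|\le\|\bar x-x_o\|+1$. This set is compact and convex.

On $\mathcal C$ we have $\|\zeta\|=o(\sqrt L)$. Eq. (16) therefore gives the three exponents uniformly on $\mathcal C$, and each filler has relative term at most $e^{-\beta/2}$. So the $G$ bridges carry equal shares of all but $N^{-\eta}$ of the Task-1 softmax weight. It follows that $T(\xi)=\bar x+o(1)$ and, by symmetry, $T(\mathcal C)\subseteq\mathcal C$.

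The Jacobian of $T$ is twice the covariance of the memories under $p(\xi)$. Bounding the covariance by the second moment about $\bar x$ gives

$$\|\nabla T\|\le2\rho_b^2L/G+O(LN^{-\eta})+O(N\beta e^{-\beta/2})=o(1)\qquad\text{on }\mathcal C.$$

By the contraction principle, retrieval from $x_o$ converges to a fixed point $\xi^*\in\mathcal C$. It is stable because $\|\nabla T(\xi^*)\|<1$.

By (18), with high probability no bridge sample is retained. By Markov's inequality, with high probability $w_o\le L$ and $\sum_jw_j\le NL$. On these events, $\hat q+q_Y$ has relative mass $N^{\chi_Y+o(1)}$ throughout $\mathcal C$, whereas $q$ has relative mass $N^{\chi_b+o(1)}$. Eqs. (5) and (17) prove part 1.

### C.3 The diffusion case

Now $\zeta\sim\mathcal N_0$. With high probability $|\zeta_0|\le\sqrt L$. A filler has relative term above $e^{-\beta/2}$ with probability at most $e^{-\beta/16}$. Also, $\sum_jw_j\le NL$ with high probability. The fillers are therefore negligible, both with and without weights.

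**Lemma C.1.** *Fix $\rho>z$. Let $V_1,\dots,V_G\ge0$ be jointly independent of $\zeta$, with $\mathbb EV_g\le1$, and set*

$$\Sigma=\sum_gV_g\,e^{-\rho^2L+2\rho\sqrt L\,\zeta_g}.$$

*With high probability $\log_N\Sigma\le z^2-(\rho-z)^2+o(1)$, with equality if all $V_g=1$. If $z>0$ and $G^{-1}\sum_g\mathbb P(V_g>0)\le N^{-c}$, the upper bound decreases by $c(\rho-z)/z$.*

*Proof.* Take $c=0$ for the first claim. For $0<\theta<1$, Hölder's inequality gives $\mathbb EV_g^\theta\le\mathbb P(V_g>0)^{1-\theta}$. Subadditivity of $x^\theta$ and concavity of $x^{1-\theta}$ then give

$$\mathbb E\Sigma^\theta\le G\,N^{-c(1-\theta)-\theta\rho^2+\theta^2\rho^2}.$$

By Markov's inequality, with high probability,

$$\log_N\Sigma\le\frac{z^2-c(1-\theta)}\theta-\rho^2+\theta\rho^2+o(1).$$

Take $\theta=z/\rho$ if $z>0$, and let $\theta\to0$ slowly if $z=0$. When all $V_g=1$, the matching lower bound follows from the standard estimate $\max_g\zeta_g=(z+o(1))\sqrt L$. $\square$

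The lemma with $V_g=1$ gives the exponents $\chi_b,\chi_c,\chi_Y$. Hence the bridges dominate under both $X$ and $Y\cup X$.

To treat replay, apply the lemma to each Task-1 group, with $V_g$ its average weight on arm $g$. The clusters have exponent at most $\chi_c$. If $z=0$, then by (18) no bridge sample survives, with high probability. If $z>0$, then (18) and the lemma bound the exponent of the surviving bridges by

$$\chi_b-\frac{\delta(1-u-\eta)}{2z}\le7\eta-\frac{\delta(1-u)}{4z}<0.$$

Also $w_o\le L$ with high probability. So $Y$ dominates under $Y\cup wX$, and

$$\beta\Delta E=(\chi_b-\chi_Y+o(1))L\ge\eta L.$$

With high probability, the reconstruction error is $(\rho_b^2+o(1))L$ under joint training and $(\rho_Y^2+o(1))L$ under replay. Since $\rho_Y-\rho_b=u-\eta>\eta$ and $\rho_b<2$, the ratio exceeds $1+\eta$. This proves part 2. $\square$

## D Full derivation of Theorem 5.2

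For either model, $f$ is nondecreasing. The function $a-f(a)$ is nondecreasing on $[0,3/4]$ and decreasing afterwards. With $a_*=\min\{3/4,1-\sigma\}$, it follows that

$$\max_{0\le a\le1}\big[\min\{1,\sigma+a\}-f(a)\big]=\sigma+a_*-f(a_*)=\psi(\sigma).\tag{19}$$

**Upper bound.** Use the smallest rates allowed by Theorem 4.1 or 4.2, with $\varepsilon=1/L$. The resulting scheme is energy-based and safe. If $S(X)\le N^\sigma$, at most $\min\{N,eN^{\sigma+a}\}$ samples have depth in $[a,a+1/L]$. Each is retained with probability at most $N^{-f(a)+o(1)}$. Summing over $\lceil L\rceil$ intervals and using (19) gives expected size at most $N^{\psi(\sigma)+o(1)}$.

**Lower bound.** Fix $\delta\in(0,\sigma)$ and take the construction of Appendix C with $a=a_*$. Either $z=0$ or $z^2=\sigma-u^2$, so $z^2<\sigma$.

We now choose the fillers. Let $h=\lfloor2q_b/3\rfloor$ and $n=\lfloor N^{\sigma-\delta}\rfloor$. Take $n$ mutually orthogonal planes, all orthogonal to $e_0,\dots,e_G$. In each plane, place two vectors at angle $\varphi$, with $h$ copies of each. These *decoys* number $2hn=N^{a_*+\sigma-\delta+o(1)}=o(N)$. Let the remaining fillers be copies of one further orthogonal vector. Counting distinct samples gives

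$$S(X)\le2+2G+2n\le N^\sigma.$$

At a decoy, $q$ equals

$$h\big(1+e^{-\beta(1-\cos\varphi)}\big)+(N-2h)e^{-\beta}.$$

As $\varphi$ runs from $0$ to $\pi/2$, this moves continuously from $2h+o(1)$ to $h+o(1)$. We can therefore choose $\varphi$ so that it equals $q_b$ exactly.

Bridges and decoys now have the same energy. Permuting them among their indices leaves the energy vector unchanged, and hence also the law of an energy-based buffer. Among these indices, assign the bridges to those with the smallest retention probabilities. If the expected size is at most $N^{\psi(\sigma)-3\delta}$, then

$$\frac1{|B|}\sum_{j\in B}\mathbb P(w_j>0)\le\frac{N^{\psi(\sigma)-3\delta}}{2hn}=N^{-f(a_*)-2\delta+o(1)}.$$

So (4) holds, and Theorem 5.1 gives forgetting of at least $\eta L/\beta$ with high probability. A safe scheme must therefore have worst-case expected size above $N^{\psi(\sigma)-3\delta}$ for all large $N$. Since $\delta$ was arbitrary, the theorem follows. $\square$
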